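# Berger–Tung Coding of Smooth Nondegenerate Source Pairs Is Optimal to All Orders at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-encoder source coding under mean-squared error is considered for real sources that need not be Gaussian. The source is assumed smooth: its log-density has polynomially bounded derivatives, and its tails are at most stretched exponential. Under a nondegeneracy condition on the dependence between the two components, the entire rate region is shown to lie within $O(\Delta^m)$ of the Berger–Tung inner bound, for every $m$, as the larger distortion $\Delta$ tends to zero. Smoothness alone suffices for the sum-rate, and for weighted sum-rates whose weight ratio is at least a constant times $\Delta$. The test channels are constructed recursively, and the first correction to the Shannon bound is computed.

## I. Introduction

Rate-distortion theory asks how few bits describe a source to a given accuracy. In networks with mean-squared error, explicit answers are mostly confined to Gaussian sources. Sula and Gastpar [1] went beyond this case for the Gray–Wyner network by means of Shannon bounds. In [2] they asked for such bounds for the network of Berger [3] and Tung [4], where two correlated sources are encoded separately and decoded jointly.

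For that network no general single-letter formula is known, and the Berger–Tung inner bound is not always tight [5]. It is tight for Gaussian pairs [6], [7] and under logarithmic loss [8]. Chen, Sun and Xu [9] recently proved it tight at small distortions for finite-alphabet sources of full support. Further high-resolution results for Gaussian sources appear in [10]–[12]. For non-Gaussian continuous sources, the best general result we know of in the literature is that of Zamir and Berger [13]: the inner bound and the Shannon outer bound differ by $o(1)$ as the distortions vanish.

The contributions of this paper concern smooth sources at small distortions, in the sense of Section II.

- We prove that, for nondegenerate sources, the whole rate region agrees with the Berger–Tung region up to an error smaller than every power of the distortion.
- Without nondegeneracy, we prove the same for all weighted sum-rates except those whose weight ratio is $O(\Delta)$.
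- We compute the first correction to the Shannon bound, and apply the results to the additive Gaussian "channel" sources of [1] with light-tailed input.

### A. Organization

Section II defines the network and the class of sources. Section III recalls the Shannon bound, and Section IV states the main result. Sections V and VI treat jointly Gaussian and additive Gaussian "channel" sources. The proofs are in the appendices.

## II. Problem Statement

Let $Z=(X_1,X_2)$ have a positive density $p=e^{\ell}$ on $\mathbb R^2$, with marginals $p_1,p_2$. Throughout, $k\in\{1,2\}$, the other index is $j$, and logarithms are natural. We write $\operatorname{mmse}(Y|Q)=\mathbb E\operatorname{Var}(Y|Q)$.

The source emits $n$ independent copies of $Z$. Encoder $k$ maps $X_k^n$ to a message $M_k$ of rate $R_k$. From both messages, the decoder must reproduce $X_k^n$ with mean-squared error at most $\Delta_k$ per letter. Let $\mathcal R(\Delta_1,\Delta_2)$ be the set of rate pairs for which $(R_1,R_2,\Delta_1,\Delta_2)$ is a limit of achievable tuples. Put $\Delta=\max(\Delta_1,\Delta_2)$.

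A *test system* is a pair $U=(U_1,U_2)$ with a time-sharing variable $\Omega$. Here $\Omega$ is independent of $Z$ and is part of both $U_1$ and $U_2$, and $U_1-X_1-X_2-U_2$ is a Markov chain given $\Omega$. The Berger–Tung region $\mathcal R^{\rm BT}(\Delta_1,\Delta_2)$ is the closure of the set of pairs with
$$R_k\ge I(X_k;U_k|U_j),\qquad R_1+R_2\ge I(Z;U)$$
for some test system with $\operatorname{mmse}(X_k|U)\le\Delta_k$. It is convex and contained in $\mathcal R(\Delta_1,\Delta_2)$ [3], [4], [13].

For $0<r\le1$, let $R_r$ and $R_r^{\rm BT}$ be the infima of $rR_1+R_2$ over the two regions. The other supporting lines are obtained by exchanging the encoders. For a given test system, the least value of $rR_1+R_2$ is
$$\begin{aligned}\mathcal I(U)&=rI(X_1;U_1)+I(X_2;U_2)-I(U_1;U_2|\Omega)\\&=rI(Z;U)+(1-r)I(X_2;U_2|U_1).\end{aligned}\tag{1}$$

Call a function *tame* if it is $C^\infty$ and it and each of its derivatives are polynomially bounded.

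**Definition.** The source is *smooth* if $\ell$ is tame and $p(z)\le C\exp(-|z|^s)$ for some $C$ and some $s\in(0,1]$. A smooth source is *nondegenerate* if, for each $k$, there is a Lipschitz function $\phi$ with $|\phi|\le1$ such that
$$\gamma_k(x)=\mathbb E[\phi(X_j)|X_k=x]$$
has $1/|\gamma_k'|$ polynomially bounded.

Thus nondegeneracy asks that some statistic of each component respond strictly monotonically to the other. It holds whenever $|\partial_1\partial_2\ell|$ is bounded away from zero (Appendix A).

## III. Shannon Bounds on the Rate Region

Let $N(X_1)=e^{2h(X_1)}/(2\pi e)$ and $N(X_2|X_1)=e^{2h(X_2|X_1)}/(2\pi e)$. The Shannon bound on the weighted sum-rate is
$$R_r^{\rm Sh}=\frac r2\log\frac{N(X_1)}{\Delta_1}+\frac12\log\frac{N(X_2|X_1)}{\Delta_2}.$$
For smooth sources, the result of [13] has the following quantitative form.

**Lemma 1.** *For a smooth source there is a constant $C$ such that, for all $r\in(0,1]$ and $\Delta\le1$,*
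$$R_r^{\rm Sh}\le R_r\le R_r^{\rm BT}\le R_r^{\rm Sh}+C\Delta .$$

See Appendix A for the proof.

## IV. Main Result

**Theorem 2.** *Let the source be smooth and let $m\ge1$. There are constants $C$ and $\Delta_0>0$, depending only on the source and $m$, such that the following hold for all $0<\Delta_1,\Delta_2\le\Delta_0$.*

*(a) For all $r\in[C\Delta,1]$,*
$$R_r^{\rm BT}-C\Delta^m\le R_r\le R_r^{\rm BT}.\tag{2}$$

*(b) If the source is nondegenerate, then (2) holds for all $r\in(0,1]$, and*
$$\mathcal R(\Delta_1,\Delta_2)+C\Delta^m(1,1)\subseteq\mathcal R^{\rm BT}(\Delta_1,\Delta_2)\subseteq\mathcal R(\Delta_1,\Delta_2).$$

See Appendices B–D for the proof.

To describe the first correction to the Shannon bound, put
$$\psi=\frac{p}{p_1p_2},\qquad J_k(x)=\mathbb E\big[(\partial_k\log\psi)^2\,\big|\,X_k=x\big].$$
This is the Fisher information that $X_j$ carries about the value of $X_k$.

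**Theorem 3.** *For a smooth source, uniformly over the range of $r$ in Theorem 2(a), and over all $r\in(0,1]$ if the source is nondegenerate,*
$$\begin{aligned}R_r={}&\inf_{\delta(\cdot)>0:\ \mathbb E\delta(X_1)\le\Delta_1}\mathbb E\left[\frac r2\log\frac{N(X_1)}{\delta(X_1)}+\frac{1-r}2J_1(X_1)\delta(X_1)\right]\\&+\frac12\log\frac{N(X_2|X_1)}{\Delta_2}+O(\Delta^{3/2}).\end{aligned}\tag{3}$$

See Appendix E for the proof.

*Remark 1.* The optimal local distortion in (3) has the form $\delta(x)=r/(2\lambda+(1-r)J_1(x))$. Encoder 1 quantizes more finely where its source says more about the other one. Allocations of this form are familiar from locally quadratic distortion measures [14].

*Remark 2.* Theorem 2 does not assert equality of the regions at any positive distortion, and its constants are not explicit.

*Remark 3.* The converse starts from the remote-source argument of Wagner and Anantharam [15]. Refining the auxiliary variables so that they become local is also a step in the finite-alphabet proof of [9]. For continuous sources the optimal test channel has an unknown shape that varies with position. We construct it to all orders, and show that departing from it costs more than block coding can recover.

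## V. Jointly Gaussian Source

A Gaussian pair with unit variances and correlation $0<|\rho|<1$ is smooth and nondegenerate. Here $J_1=\rho^2/(1-\rho^2)$ is constant, and so is the optimal $\delta$ in (3). For fixed $r$,
$$R_r=R_r^{\rm Sh}+\frac{1-r}{2}\,\frac{\rho^2}{1-\rho^2}\,\Delta_1+O(\Delta^{3/2}).\tag{4}$$
For $r=O(\Delta)$, formula (3) with $\delta=e^{-2R_1}$ is the first-order expansion of Oohama's boundary [6],
$$R_2=\frac12\log\frac{1-\rho^2+\rho^2e^{-2R_1}}{\Delta_2}.$$
In this case the two regions are known to coincide exactly [7].

## VI. Additive Gaussian "Channel" Source

Consider the model of [1], written as
$$X_k=W+N_k,\qquad W=\theta+N_0.\tag{5}$$
The four variables $\theta,N_0,N_1,N_2$ are independent and centered, and $\theta$ has variance $\sigma_\theta^2\le\rho<1$. The noises are Gaussian, with variances $\rho-\sigma_\theta^2$, $1-\rho$ and $1-\rho$.

**Theorem 4.** *Suppose $\mathbb E\exp(|\theta|^s)<\infty$ for some $s>0$. Then the source (5) is smooth, and*
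$$J_1(x)=(1-\rho)^{-2}\operatorname{Var}\big(\mathbb E[W|Z]\,\big|\,X_1=x\big).$$
*If $\sigma_\theta^2<\rho$, it is also nondegenerate, so that Theorem 2(b) applies to its whole rate region.*

See Appendix F for the proof.

For equiprobable $\theta=\pm\sqrt\rho$, estimating $W$ by the sign of $X_1$ gives
$$\mathbb EJ_1\le2(1-\rho)^{-2}e^{-\rho/(2-2\rho)}.$$
Take $\rho$ close to one, a fixed $r<1$, and $\Delta_1=\Delta_2$ small. By (3), the excess of $R_r$ over $R_r^{\rm Sh}$ is then smaller than the Gaussian excess in (4). So, in contrast with the Gray–Wyner network, the Gaussian answer corrected by the difference of entropies is not a lower bound.

## Appendix A: Regularity and Proof of Lemma 1

Since $\ell$ is polynomially bounded, so is $\log p_k$. Together with the tail bound, this shows that every moment of $X_j$ given $X_k=x$ is polynomially bounded in $x$. We have
$$(\log p_k)'=\mathbb E[\partial_k\ell|x],\qquad \tfrac{d}{dx}\mathbb E[g|x]=\mathbb E[\partial_kg|x]+\operatorname{Cov}(g,\partial_k\ell|x).$$
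Hence conditional expectation given $X_k$ preserves tameness, and $\log p_k$, $\log\psi$ and $J_k$ are tame. By the Cauchy–Schwarz inequality $J_k\ge(\gamma_k')^2$, so $1/J_k$ is tame for a nondegenerate source.

Suppose $|\partial_1\partial_2\ell|\ge c>0$, and take $\phi=\frac2\pi\arctan$. Let $Y,Y'$ be independent copies of $X_j$ given $X_k=x$. The covariance formula gives
$$|\gamma_k'(x)|\ge\tfrac c2\,\mathbb E[(\phi(Y)-\phi(Y'))(Y-Y')].$$
The density of $Y$ is at most $\mathbb E[|\partial_j\ell|\,|\,x]$, which is polynomially bounded. So for some polynomial $P$, with probability at least $1/2$ we have $|Y|,|Y'|\le P(x)$ and $|Y-Y'|\ge1/P(x)$. This proves nondegeneracy.

We turn to Lemma 1. Shannon's lower bound for joint encoding gives $R_1+R_2\ge R_1^{\rm Sh}$. Its conditional version gives $R_2\ge\frac12\log(N(X_2|X_1)/\Delta_2)$. Combining them with weights $r$ and $1-r$ proves the first inequality.

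For the last inequality, let $U_k$ be $X_k$ plus independent Gaussian noise of variance $\Delta_k$. Gibbs' inequality and Taylor's theorem give
$$h(U_1)\le-\mathbb E\log p_1(U_1)=h(X_1)+O(\Delta).$$
In the same way $h(U_2|U_1)\le h(X_2|X_1)+O(\Delta)$. Substitute these bounds in (1). ∎

## Appendix B: Proof of Theorem 2, Preparation

### A. Reduction to a Lagrangian

For a function $F$ of the distortions and $\lambda_1,\lambda_2\ge0$, let
$$F^*(\lambda)=\inf_{\Delta_1,\Delta_2}\,[F+\lambda_1\Delta_1+\lambda_2\Delta_2].$$
Set
$$w_1=r,\quad w_2=1,\quad\kappa_k=\frac1{1+2\lambda_k},\quad\sigma_k^2=w_k\kappa_k,\quad\epsilon=\max(\sigma_1,\sigma_2).$$
We often use the relations
$$\sigma_k^2\le w_k,\qquad\lambda_k\sigma_k^2=\tfrac12w_k(1-\kappa_k),\qquad\kappa_2\le\epsilon^2.\tag{6}$$

Call $(r,\lambda)$ *admissible* if $\lambda_1\ge1/2$ or the source is nondegenerate. All estimates below are uniform over admissible parameters as $\epsilon\to0$. The notation $\tilde O$ hides a constant and a power of $\log(1/\epsilon)$, depending only on the source and $m$. The letter $\zeta$ denotes any term that is $\tilde O(\epsilon^m)$. Put
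$$C_0=\sum_kw_k\big(h(X_k)-\log\sigma_k\big)-I(X_1;X_2).$$

**Proposition 5.** *For every $m$ there is a number $\mathcal E=\mathcal E_m(r,\lambda)$ such that*
$$C_0+\mathcal E-\zeta\le (R_r)^*(\lambda)\le(R_r^{\rm BT})^*(\lambda)\le C_0+\mathcal E+\zeta .$$

We first deduce Theorem 2. Let $-\lambda$ be a subgradient of the convex nonincreasing function $R_r^{\rm BT}$ at $(\Delta_1,\Delta_2)$. Doubling $\Delta_k$ and applying Lemma 1 gives
$$\lambda_k\Delta_k\ge\tfrac12w_k\log2-O(\Delta).$$
Thus $w_k\le C'\Delta(1+2\lambda_k)$ for a constant $C'$. Consequently
$$\epsilon^2\le C'\Delta,\qquad\text{and}\qquad\lambda_1\ge\tfrac12\ \text{ if }\ r\ge2C'\Delta.\tag{7}$$
By the choice of $\lambda$,
$$R_r^{\rm BT}-R_r\le(R_r^{\rm BT})^*(\lambda)-(R_r)^*(\lambda).\tag{8}$$
Proposition 5, with $2m+1$ in place of $m$, now gives (2) in both cases.

A closed, convex, upward-closed subset of the positive quadrant is determined by its supporting lines with positive weights. Applying (2) for both orders of the encoders therefore gives the inclusion in (b).

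### B. The test channel as a formal series

Let $a_k=1-\kappa_k+\kappa_kJ_k$. By admissibility, $a_k$ and $1/a_k$ are uniformly tame. Let $\varphi_k(\cdot|x)$ be the centered Gaussian density with variance $1/a_k(x)$.

We use coordinates $x_k=t_k+\sigma_k\xi_k$, abbreviated $z=t+\sigma\xi$. Here $t_k$ is the description and $\xi_k$ is the normalized error. A *symbol* is a formal power series in $\sigma_1,\sigma_2$ whose coefficients are polynomials in $\xi$ over the tame functions of $z$. In formal calculations, $w_k$ and $\kappa_k$ are parameters unrelated to $\sigma$. By Taylor expansion, a symbol in $(z,\xi)$ is also a symbol in $(t,\xi)$, and conversely.

Consider formal channels
$$f_k(\xi_k|x_k)=\varphi_k(\xi_k|x_k)\,u_k(x_k,\xi_k),\qquad\int f_k\,d\xi_k=1,$$
where $u_k$ is a symbol with constant term $1$. Write $\mathbb E^0$ for expectation under $pf_1f_2$. Conditional expectations are defined by Bayes' formula, expanded in $\sigma$. They obey the tower rule, because the substitution $x_k=t_k+\sigma_k\xi_k$ changes an integrand only by derivatives in $t_k$, which integrate to zero.

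Let $b_k(\xi_k|t_k)$ be the backward density, proportional to $p_k(x_k)f_k(\xi_k|x_k)$. Define
$$\beta_k=\int\xi_kb_k,\qquad\Psi(t)=\iint\psi(t+\sigma\xi)\,b_1b_2,\qquad\mu_k(t)=\frac1{\Psi}\iint\xi_k\psi\, b_1b_2 .$$
Thus $\mu_k=\mathbb E^0[\xi_k|t]$. With $\chi(y)=y-1-\log y$, the pointwise cost of the channel is the symbol
$$\Phi=\Phi_0+w_1\Phi_1+w_2\Phi_2,$$
where
$$\Phi_0=\chi\!\left(\frac{\Psi(t)}{\psi(z)}\right),\qquad\Phi_k=\log b_k+\frac{1-\kappa_k}2(\xi_k-\mu_k)^2 .$$

**Lemma 6.** *One can choose $u_1,u_2$, with uniformly tame coefficients, so that $\beta_1=\beta_2=0$ and*
$$\mathbb E^0[\Phi|x_k,\xi_k]=g_k(x_k)+(\sigma_k^2-w_k\kappa_k)\,e_k(x_k,\xi_k)\tag{9}$$
*for some symbols $g_k,e_k$.*

At the true parameter values the last term vanishes. So (9) says that neither encoder gains to first order by changing its channel.

*Proof.* We write the formulas for $k=1$; those for $k=2$ are symmetric. Let
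$$\bar\Psi(x_1,t_2)=\int\psi\, b_2\,d\xi_2,\qquad\bar\mu_2=\mathbb E^0[\xi_2|x_1,t_2].$$
Taylor expansion shows that $\Psi/\bar\Psi-1$ is divisible by $\sigma_1$, and that $\mu_2-\bar\mu_2$ is divisible by $\sigma_1\sigma_2$. Hence
$$e_1=\sigma_1^{-2}\,\mathbb E^0\!\left[\chi(\Psi/\bar\Psi)+w_2\tfrac{1-\kappa_2}2(\mu_2-\bar\mu_2)^2\,\Big|\,x_1,\xi_1\right]$$
is a symbol. Condition first on $(x_1,\xi_1,t_2)$, and use $\mathbb E^0[1/\psi|x_1,t_2]=1/\bar\Psi$. This shows that $\mathbb E^0[\Phi_0+w_2\Phi_2|x_1,\xi_1]$ equals $\sigma_1^2e_1$ plus a function of $x_1$. It therefore suffices to make
$$G_1=\mathbb E^0[\Phi_1|x_1,\xi_1]+\kappa_1e_1$$
independent of $\xi_1$.

Let $O(\sigma)$ denote terms with an explicit factor $\sigma_1$ or $\sigma_2$. Their part of degree $i$ in $\sigma$ involves only the parts of $u_1,u_2$ of degree less than $i$. We have
$$\sigma_1^{-1}(\Psi/\bar\Psi-1)=-(\xi_1-\beta_1)\,\partial_1\log\psi+O(\sigma),\qquad\mu_1=\beta_1+O(\sigma).$$
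Thus $e_1=\frac12J_1(\xi_1-\beta_1)^2+O(\sigma)$, and
$$\begin{aligned}G_1&=\log u_1+\tfrac12\log\tfrac{a_1}{2\pi}+\tfrac12a_1(\beta_1^2-2\beta_1\xi_1)+O(\sigma),\\ \beta_1&=\int\xi_1\varphi_1u_1\,d\xi_1+O(\sigma).\end{aligned}$$

Choose the degree-$i$ parts of $u_1,u_2$ by induction on $i\ge1$. Expand that part of $u_k$ in the Hermite polynomials of $\varphi_k(\cdot|x_k)$, and fix its components as follows.

- The constant component is zero, which normalizes $f_k$.
- The linear component makes the degree-$i$ part of $\beta_k$ vanish.
- The remaining components cancel those of the degree-$i$ part of $G_k$.

Each step uses finitely many products, derivatives and conditional expectations, so uniform tameness is preserved. In the end $G_1=A(x_1)+B(x_1)\xi_1$, and it remains to show that $B=0$.

Let $\partial$ be differentiation in $\xi_1$ at fixed $(z,\xi_2)$. In the coordinates $(t,\xi)$ it is $\partial_{\xi_1}-\sigma_1\partial_{t_1}$. Since $b_1$ is normalized, $\mathbb E^0[\partial\log b_1|t_1]=0$. Each of $\partial(\xi_k-\mu_k)^2$ and $\partial\Phi_0$ is a function of $t$ times $\xi_k-\mu_k$ or $1/\psi-1/\Psi$, and so has mean zero given $t$. Also $\partial\log b_2=0$.

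Since $\partial$ commutes with $\mathbb E^0[\,\cdot\,|x_1,\xi_1]$, we obtain $\mathbb E^0[\partial G_1|t_1]=0$. That is, $\mathbb E^0[B(x_1)|t_1]=0$. The lowest-degree part of this expression is the lowest-degree part of $B$, evaluated at $t_1$. Hence $B=0$. ∎

From now on, symbols are truncated at total degree $m$ and evaluated at the true $\sigma$. We define $\mathcal E$ as the truncation of $\mathbb E^0\Phi$.

### C. Local test systems

Let $L=\log^{2/s}(1/\epsilon)$ and $K=L^{\nu_0}$, where $\nu_0$ is a large constant depending only on the source. For $|t_k|\le2L$ and $|\xi_k|\le K$, Taylor's theorem turns each formal identity into a numerical one with error $\zeta$. For large $\nu_0$, restricting the Gaussian integrals to $|\xi_k|\le K/2$ or to $|\xi_k|\le K$ also costs only $\zeta$.

For $|t|\le L$, we now let $b_k(\cdot|t)$ denote the truncated backward density, restricted to $[-K,K]$ and normalized. Its ratio to $\varphi_k(\cdot|t)$ is $1+\tilde O(\epsilon)$, and its logarithm has first derivatives $\tilde O(1)$. For $|t|>L$, let it be uniform on $[-K,K]$.

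Given a test system, put $T_k=\mathbb E[X_k|U_k]$ and $\xi_k=(X_k-T_k)/\sigma_k$. Call the system *local* if $|\xi_1|,|\xi_2|\le K$ almost surely and $I(Z;U)<\infty$. Let $q_k$ be the conditional density of $\xi_k$ given $U_k$, and set
$$d_k=D\big(q_k\,\|\,b_k(\cdot|T_k)\big),\qquad\eta=\mathbb E[w_1d_1+w_2d_2],\qquad\tilde\mu_k=\mathbb E[\xi_k|U].$$

The *bulk* is the event $|T_1|,|T_2|\le L$. For a local system $|T_k-X_k|\le1$, so its complement has probability smaller than every power of $\epsilon$. Any quantity bounded by a polynomial in $|Z|$, $K$ and $1/\epsilon$ therefore contributes only $\zeta$ outside the bulk.

Because $\beta_k=0$, the symbol $\mu_k$ is divisible by $\sigma_k$. Extend $\mu_k$ from $[-L,L]^2$ to the plane by projecting its argument onto the square. The extension has Lipschitz constant $\tilde O(\sigma_k)$.

**Lemma 7.** *Every local test system satisfies*
$$\mathcal I(U)+\sum_k\lambda_k\operatorname{mmse}(X_k|U)=C_0+\mathcal E+(1+\tilde O(\epsilon))\,\eta+\zeta,\tag{10}$$
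$$w_k\,\mathbb E(\tilde\mu_k-\mu_k(T))^2\le\tilde O(\epsilon^2)\,\eta+\zeta.\tag{11}$$

*Proof.* Given $U$, the density of $\xi$ is $\psi q_1q_2/\tilde\Psi$, where $\tilde\Psi=\iint\psi q_1q_2$. Also $I(U_1;U_2|\Omega)=\mathbb E\log\tilde\Psi$.

In the bulk, $q_k$ has mean zero and $b_k$ has mean $\zeta$. Pinsker's inequality gives $\|q_k-b_k\|_1\le\sqrt{2d_k}$. Replace the $q_k$ by the $b_k$ one at a time, and expand $\psi$ in the corresponding variable. This gives
$$\begin{aligned}\tilde\Psi/\Psi&=1+\tilde O\big(\sigma_1^2\sqrt{d_1}+\sigma_2^2\sqrt{d_2}\big)+\zeta,\\ \tilde\mu_k-\mu_k&=\tilde O(\sigma_k)\big(\sqrt{d_k}+\sigma_j\sqrt{d_j}\big)+\zeta .\end{aligned}\tag{12}$$
For the second line, first subtract from $\psi$ its value at $\xi_k=0$ in the numerator of $\tilde\mu_k$. By (6), this proves (11).

Next we use the identities
$$\begin{aligned}I(X_k;U_k)&=h(X_k)-\log\sigma_k+\mathbb E\log b_k+\mathbb Ed_k,\\ \sigma_k^{-2}\operatorname{mmse}(X_k|U)&=\mathbb E(\xi_k-\mu_k)^2-\mathbb E(\tilde\mu_k-\mu_k)^2,\\ -\mathbb E[\log(\tilde\Psi/\psi)|U]&=\mathbb E[\chi(\Psi/\psi)|U]-\chi(\Psi/\tilde\Psi).\end{aligned}$$
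The last is needed only in the bulk, and follows from $\mathbb E[1/\psi|U]=1/\tilde\Psi$. By (6), (11) and (12), the left side of (10) equals
$$C_0+\mathbb E\,\Phi(Z,\xi)+(1+\tilde O(\epsilon^2))\,\eta+\zeta .$$
It remains to show that $\mathbb E\Phi=\mathcal E+\tilde O(\epsilon)\eta+\zeta$.

We return briefly to formal series. For $F$ a symbol or $\psi$ times a symbol, let
$$\mathcal A_kF=\int F\big|_{x_k=t_k+\sigma_k\xi_k}\,b_k(\xi_k|t_k)\,d\xi_k,$$
with $(x_j,\xi_j)$ held fixed. On series independent of $\xi_k$, this operator is the identity plus terms of higher degree, after renaming $t_k$ as $x_k$. So there is a unique series $\Pi_kF$, independent of $\xi_k$, with $\mathcal A_k\Pi_kF=\mathcal A_kF$.

The operator $\Pi_k$ fixes series independent of $\xi_k$. The operators $\Pi_1$ and $\Pi_2$ commute, since they act on different variables. The tower rule gives
$$\int p_k\,\Pi_kF\,dx_k=\iint p_kf_kF\,d\xi_k\,dx_k.\tag{13}$$
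Decompose $\psi\Phi=F_0+F_1+F_2+F_{12}$, where
$$F_0=\Pi_1\Pi_2(\psi\Phi),\quad F_k=(1-\Pi_k)\Pi_j(\psi\Phi),\quad F_{12}=(1-\Pi_1)(1-\Pi_2)(\psi\Phi).$$
We divide each term by $\psi$, truncate, and take its expectation under the given test system.

The term $F_0$ depends only on $z$. By (13) it contributes exactly $\mathcal E$.

The conditional mean of $F_k/\psi$ given $(X_k,U_k)$ is $\int p_jF_k\,dx_j$. By (13) and (9), this is the truncation of
$$(\sigma_k^2-w_k\kappa_k)(1-\Pi_k)e_k .$$
It contributes $\zeta$.

Finally, on setting either $\sigma_1$ or $\sigma_2$ to zero, $\Phi$ becomes the sum of a term free of $\xi_1$ and a term free of $\xi_2$. Hence $F_{12}$ is divisible by $\sigma_1\sigma_2$. Also $\mathcal A_1F_{12}=\mathcal A_2F_{12}=0$. In the bulk, therefore,
$$\mathbb E[F_{12}/\psi|U]=\frac1{\tilde\Psi}\iint F_{12}\,(q_1-b_1)(q_2-b_2)+\zeta=\tilde O(\sigma_1\sigma_2)\sqrt{d_1d_2}+\zeta .$$
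Since $\sigma_1\le\sqrt{w_1}$ and $w_2=1$, we have $\sigma_1\sigma_2\sqrt{d_1d_2}\le\epsilon(w_1d_1+w_2d_2)$. This proves (10). ∎

## Appendix C: Proof of Theorem 2, Lower Bound

We prove the first inequality of Proposition 5.

### A. A remote variable

We first write $\ell(z)=\langle\alpha_1(x_1),\alpha_2(x_2)\rangle$ in a real Hilbert space. For a large integer $N$, the function
$$g=\ell\,(1+x_1^2)^{-N}(1+x_2^2)^{-N}$$
has integrable derivatives up to order six. Thus $g=\int\hat g(y)e^{iy\cdot z}dy$, with $\int(1+|y|^2)|\hat g|<\infty$. Write $\hat g=g_1\overline{g_2}$ with $|g_1|=|g_2|$, and take
$$\alpha_1=(1+x_1^2)^Ng_1e^{iy_1x_1},\qquad\alpha_2=(1+x_2^2)^Ng_2e^{-iy_2x_2}$$
in $L^2(\mathbb R^2;\mathbb C)$ with its real inner product. Both maps have polynomially bounded first derivatives.

In the coordinates of an orthonormal basis, let
$$S=\epsilon^{1/2}\alpha_1(X_1)+\epsilon^{-1/2}\alpha_2(X_2)+G,$$
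where $G$ is an independent sequence of standard Gaussian variables. This is a nonlinear version of the Gaussian construction in [7], [10].

In the likelihood of $S$ relative to the law of $G$, the only factor involving both $x_1$ and $x_2$ is $e^{-\langle\alpha_1,\alpha_2\rangle}=1/p$. Hence $X_1$ and $X_2$ are independent given $S$. Moreover, for a polynomial $P$,
$$D(P_{S|z}\|P_{S|z'})\le P(|z|+|z'|)\big[\epsilon(x_1-x_1')^2+\epsilon^{-1}(x_2-x_2')^2\big].\tag{14}$$

### B. Reduction to one letter

Take any code, and generate $S^n$ letter by letter. As in [15],
$$\begin{aligned}n(rR_1+R_2)&\ge rH(M_1)+H(M_2|M_1)\\&=I(S^n;M_1,M_2)-(1-r)I(S^n;M_1)+\sum_kw_kI(X_k^n;M_k|S^n).\end{aligned}$$
Fix a position $i$, and write $Z,S$ for the letters at that position. Let $\Omega$ consist of all the other letters of $S^n$, and put
$$V_k=(M_k,\Omega),\qquad Q_1=(M_1,S^{i-1}),\qquad Q=(Q_1,M_2).$$
Then $V=(V_1,V_2)$ is a test system, and $S-Z-V$ is a Markov chain. The chain rule and the independence of the letters bound the last display below by the sum over $i$ of
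$$I(S;Q)-(1-r)I(S;Q_1)+\sum_kw_k\big[I(X_k;V_k)-I(S;V_k)\big].$$
Since $V_1,V_2$ are independent given $(S,\Omega)$,
$$I(S;V)=I(S;V_1)+I(S;V_2)-I(V_1;V_2|\Omega).$$
It follows that $rR_1+R_2+\lambda_1\Delta_1+\lambda_2\Delta_2$ is at least the average over $i$ of
$$\Lambda=\mathcal I(V)-I(S;V|Q)+(1-r)I(S;V_1|Q_1)+\sum_k\lambda_k\operatorname{mmse}(X_k|Q).$$
We show that $\Lambda\ge C_0+\mathcal E-\zeta$ for each $i$.

### C. Making the system local

Fix a value of $V_k$, and cut the line into intervals of length $K\sigma_k/2$. On each interval of positive conditional probability, compute the conditional mean of $X_k$. Merge two adjacent intervals whenever their means are less than $K\sigma_k/6$ apart.

In that case both means lie within $K\sigma_k/6$ of the common endpoint, so no interval is merged on both sides. The resulting cells have length at most $K\sigma_k$, and their means are at least $K\sigma_k/6$ apart.

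Let $B_k$ be the cell containing $X_k$, and let $U_k=(V_k,B_k)$. This test system is local. We use the notation of Lemma 7 for it, and put
$$v_k=\operatorname{mmse}(T_k|Q),\qquad v=v_1/\kappa_1+v_2/\kappa_2 .$$
Both $v$ and $\eta$ are finite.

Give a cell with mean $t$ the weight $\exp\big(-(t-\mathbb E[T_k|Q])^2/(K\sigma_k^2)\big)$. By the separation of the means, these weights sum to at most $1+O(e^{-K/144})$. Gibbs' inequality gives $H(B_k|V)\le v_k/(K\sigma_k^2)+\zeta$, and hence
$$\sum_kw_kH(B_k|V)\le v/K+\zeta .$$
Refine first $V_2$ and then $V_1$ in the second line of (1). This gives
$$\mathcal I(V)\ge\mathcal I(U)-\sum_kw_kH(B_k|V)+(1-r)I(B_1;U_2|V_1).$$
Also $I(S;V_1|Q_1)\ge I(X_2;V_1|Q_1)$, because $V_1-S-X_2$ is a Markov chain. By Lemma 7,
$$\Lambda\ge C_0+\mathcal E+(1-\tilde O(\epsilon))\eta+\Gamma_d+(1-r)\Gamma_h-\frac vK-I(S;U|Q)-\zeta,\tag{15}$$
where
$$\Gamma_d=\sum_k\lambda_k\operatorname{mmse}\big(\mathbb E[X_k|U]\,\big|\,Q\big),\qquad\Gamma_h=I(B_1;U_2|V_1)+I(X_2;V_1|Q_1).$$

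### D. The positive terms control $v$

We claim that, for constants $c>0$ and $\nu$ depending only on the source,
$$\Gamma_d+(1-r)\Gamma_h\ge cL^{-6\nu}v-\tilde O(\epsilon^2)(\eta+v)-\zeta.\tag{16}$$

We have $\mathbb E[X_k|U]=T_k+\sigma_k\tilde\mu_k$, and $\operatorname{mmse}(\cdot|Q)^{1/2}$ is a seminorm. So (6), (11) and the Lipschitz bound on $\mu_k$ give
$$\Gamma_d\ge\tfrac12\sum_k\lambda_kv_k-\tilde O(\epsilon^2)(\eta+v)-\zeta .$$
If $\lambda_k\ge1/2$, then $\lambda_k\ge1/(4\kappa_k)$. This always applies to $k=2$, so (16) follows when $\lambda_1\ge1/2$.

Suppose now that $\lambda_1<1/2$. Then the source is nondegenerate, $1/\kappa_1\le2$, and $r\le2\epsilon^2\le1/2$. It suffices to bound $v_1$ in terms of $\Gamma_h$.

Let $\phi$ and $\gamma=\gamma_1$ be as in the definition of nondegeneracy. Choose $\nu$ such that $2L^{-\nu}\le|\gamma'|\le L^\nu/2$ on $[-2L,2L]$. Put
$$\gamma_\omega(x)=\mathbb E[\phi(T_2)|X_1=x,\Omega=\omega].$$
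Since $|T_2-X_2|\le K\sigma_2$, we can write $\gamma_\omega(x)=\int\phi_\omega(y)p(y|x)\,dy$ with $\|\phi_\omega-\phi\|_\infty=\tilde O(\epsilon)$. Thus the first two derivatives of $\gamma_\omega-\gamma$ are $\tilde O(\epsilon)$ on $[-2L,2L]$.

For $g=\gamma$ or $g=\gamma_\omega$, define
$$\bar g(t)=\int g(t+\sigma_1\xi)\,b_1(\xi|t)\,d\xi\qquad(|t|\le L),$$
and extend $\bar g$ along its tangents at the endpoints. On $[-L,L]$ we have $\bar g'=\gamma'+\tilde O(\epsilon)$. Hence $\bar g$ is monotone, with $L^{-\nu}\le|\bar g'|\le L^\nu$ everywhere.

As in (12), in the bulk,
$$\mathbb E[g(X_1)|U_1]=\bar g(T_1)+\tilde O\big(\sigma_1^2\sqrt{d_1}\big)+\zeta .$$
The mean square of the error is thus at most $e:=\tilde O(\epsilon^2)\eta+\zeta$. Apply Pinsker's inequality to the bounded statistics $\phi(T_2)$ and $\phi(X_2)$. Since $V_1$ determines $\Omega$, we obtain
$$\begin{aligned}I(B_1;U_2|V_1)&\ge\tfrac14L^{-2\nu}\operatorname{mmse}(T_1|V_1)-e,\\ I(X_2;V_1|Q_1)&\ge\tfrac14\operatorname{mmse}\big(\mathbb E[\bar\gamma(T_1)|V_1]\,\big|\,Q_1\big)-e.\end{aligned}$$
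On the other hand, the law of total variance gives
$$\begin{aligned}L^{-2\nu}v_1&\le\operatorname{mmse}(\bar\gamma(T_1)|Q_1)\\&\le L^{2\nu}\operatorname{mmse}(T_1|V_1)+\operatorname{mmse}\big(\mathbb E[\bar\gamma(T_1)|V_1]\,\big|\,Q_1\big).\end{aligned}$$
Therefore $v_1\le4L^{6\nu}(\Gamma_h+2e)$, which proves (16).

### E. The remote variable costs little

We claim that
$$I(S;U|Q)\le\tilde O(\epsilon)(\eta+v)+\zeta.\tag{17}$$

Write $[f]$ for the normalization of a nonnegative function $f$, and $\operatorname{osc}$ for supremum minus infimum. We use two facts about densities on an interval. In both, $g$ is a positive weight with $\operatorname{osc}\log g\le1$.

First, if $\varphi$ is a Gaussian density of variance $1/a$, then every density $q$ satisfies
$$W_2^2(q,[g\varphi])\le Ca^{-1}D(q\|[g\varphi]),\tag{18}$$
where $W_2$ is the quadratic Wasserstein distance and $C$ is absolute. This follows from the Bakry–Émery, Holley–Stroock and Otto–Villani theorems [16].

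Second, for any positive weight $g'$,
$$D([gq]\,\|\,[g'b])\le C\big(D(q\|b)+\operatorname{osc}^2\log(g/g')\big).\tag{19}$$
Indeed, $D([gq]\|[gb])\int gq$ is the infimum over $c>0$ of
$$\int g\,\big(q\log\tfrac{q}{cb}-q+cb\big),$$
and the integrand is nonnegative. Taking $c=1$ gives $D([gq]\|[gb])\le3D(q\|b)$. For any densities $f,f_1,f_2$, the variational formula for divergence gives
$$D(f\|f_2)\le2D(f\|f_1)+\log\int f_1^2/f_2 .$$
By Hoeffding's lemma, the last term is at most $\frac14\operatorname{osc}^2\log(f_1/f_2)$. This proves (19).

Let $\pi_t$ be the law of $t+\sigma\xi'$, where $\xi'$ has density $[\psi(t+\sigma\xi')b_1(\xi_1'|t_1)b_2(\xi_2'|t_2)]$. Let $T'$ be a copy of $T$ drawn independently of everything else given $Q$. Then $T'$ has the law of $T$, and $\mathbb E(T_k-T_k')^2=2v_k$. By Gibbs' inequality,
$$I(S;U|Q)\le\mathbb E\,D\Big(P_{S|U}\,\Big\|\int P_{S|z}\,\pi_{T'}(dz)\Big).$$
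By convexity, this divergence is at most the mean of (14) under any coupling of $P_{Z|U}$ and $\pi_{T'}$. The event that $T$ or $T'$ lies outside $[-L,L]^2$ contributes $\zeta$.

Otherwise, put $\tau=|T-T'|$, and couple the second coordinates first. The density of $\xi_2$ is $[gq_2]$, with $g=\int\psi q_1\,d\xi_1$. The density of $\xi_2'$ can be written as $[g'b_2(\cdot|T_2)]$, with
$$\operatorname{osc}\log(g/g')=\tilde O\big(\sigma_1\sqrt{d_1}+\tau\big).$$
By (18) and (19), there is a coupling for which, given $(U,T')$,
$$\mathbb E(\xi_2-\xi_2')^2=\tilde O\big(d_2+\sigma_1^2d_1+\tau^2\big).$$
Next couple the conditional laws of $\xi_1$ and $\xi_1'$. The corresponding oscillation is now $\tilde O(\tau+|\xi_2-\xi_2'|)$, so
$$\mathbb E(\xi_1-\xi_1')^2=\tilde O\big(d_1+d_2+\tau^2\big).$$
Insert $x_k-x_k'=T_k-T_k'+\sigma_k(\xi_k-\xi_k')$ in (14), and average. Up to a factor $\tilde O(1)$, the result is at most
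$$\epsilon v_1+\epsilon^{-1}v_2+\epsilon\sigma_1^2\,\mathbb E[d_1+d_2+\tau^2]+\epsilon^{-1}\sigma_2^2\,\mathbb E[d_2+\sigma_1^2d_1+\tau^2].$$
By (6) this is $O(\epsilon)(\eta+v)$, which proves (17).

### F. Conclusion

Substituting (16) and (17) in (15) gives
$$\Lambda\ge C_0+\mathcal E+(1-\tilde O(\epsilon))\,\eta+\big(cL^{-6\nu}-K^{-1}-\tilde O(\epsilon)\big)\,v-\zeta .$$
Take $\nu_0>6\nu$. For small $\epsilon$, the coefficients of $\eta$ and $v$ are then positive. No constant depends on the code or its length, so the lower bound in Proposition 5 follows. ∎

## Appendix D: Proof of Theorem 2, Upper Bound

By Lemma 7, it suffices to exhibit a local test system with $\eta=\zeta$.

If $|X_k|\le2L$, draw $\xi_k^0$ from the truncated density $f_k(\cdot|X_k)$, restricted to $[-K/2,K/2]$ and normalized. Otherwise draw it uniformly from that interval. The two draws are independent given $Z$. Put $U_k=X_k-\sigma_k\xi_k^0$. This test system is local.

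For $|U_k|\le L-1$, the conditional density of $\xi_k^0$ is $(1+\zeta)\,b_k(\cdot|U_k)$ on $[-K/2,K/2]$. Its mean is $\zeta$, because $\beta_k=0$. Hence $T_k=U_k+\sigma_k\zeta$ and $d_k=\zeta$.

For other values of $U_k$, the logarithm of the conditional density has oscillation bounded by a polynomial in $|U_k|$ and $K$. So $d_k$ is bounded by such a polynomial, and these values contribute $\zeta$. This completes the proofs of Proposition 5 and Theorem 2. ∎

## Appendix E: Proof of Theorem 3

We evaluate $\mathcal E$, for $m=4$, up to $O(\epsilon^3)$. The leading terms are
$$\frac\Psi\psi=1-\sum_k\sigma_k\xi_k\,\partial_k\log\psi+O(\sigma^2),\qquad\mu_k=\frac{\sigma_k\,\partial_k\log\psi}{a_k}+O(\sigma^2).$$
Therefore
$$\mathbb E^0\Phi_0=\tfrac12\sum_k\sigma_k^2\,\mathbb E^0[J_k(t_k)\xi_k^2]+O(\epsilon^3),\qquad\mathbb E^0\mu_k^2=\sigma_k^2\,\mathbb E[J_k/a_k^2]+O(\epsilon^3).$$
Now use $w_k\kappa_k=\sigma_k^2$ and $1-\kappa_k=a_k-\kappa_kJ_k$. We get
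$$\mathcal E=\sum_kw_k\,\mathbb E^0\!\left[\frac12\log\frac{a_k(t_k)}{2\pi}+\log\frac{b_k(\xi_k|t_k)}{\varphi_k(\xi_k|t_k)}-\frac{\sigma_k^2J_k}{2a_k}\right]+O(\epsilon^3).$$
Derivatives of $a_k$ carry a factor $\kappa_k$. Replacing $t_k$ by $x_k$ in the first term thus costs $O(\epsilon^3)$.

For the second term, note that $\mathbb E^0[\mu_k|x_k,\xi_k]=O(\sigma^2)$, because $\mathbb E[\partial_k\log\psi|X_k]=0$. Recall that $G_k$ is a function of $x_k$ with leading term $\frac12\log(a_k/2\pi)$. Its definition then shows that $\log(b_k/\varphi_k)$ is a function of $t_k$ plus $\kappa_kO(\sigma)+O(\sigma^2)$. The mean of this logarithm is a divergence, and so is $O(\kappa_k^2\epsilon^2+\epsilon^3)$. After multiplication by $w_k$ it is $O(\epsilon^3)$.

Finally,
$$a_k-\sigma_k^2J_k=\kappa_k\big(2\lambda_k+(1-w_k)J_k\big),$$
and this function has a uniformly tame reciprocal. Expanding its logarithm and using Proposition 5, we find
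$$(R_r^{\rm BT})^*(\lambda)=rh(X_1)+h(X_2|X_1)+\sum_k\frac{w_k}2\,\mathbb E\log\frac{2\lambda_k+(1-w_k)J_k(X_k)}{2\pi w_k}+O(\epsilon^3).$$

Let $F$ be the right side of (3) without its error term. Pointwise minimization over $\delta$ shows that the main term just obtained is $F^*(\lambda)$. The function $F$ is convex and nonincreasing. It is at least $R_r^{\rm Sh}$ by Jensen's inequality, and at most $R_r^{\rm Sh}+O(\Delta)$ by the choice $\delta=\Delta_1$. So its subgradients also satisfy (7).

Apply the argument of (8) to $F$ and $R_r^{\rm BT}$ in both directions. It gives $|R_r^{\rm BT}-F|=O(\Delta^{3/2})$, and Theorem 2 then gives (3). ∎

## Appendix F: Proof of Theorem 4

Let $\mathbf N=(N_1,N_2)$. Convolution with its density gives
$$c\,e^{-C|z|^2}\le p(z)\le C\big(\Pr[|W|>|z|/4]+e^{-c|z|^2}\big).$$
This yields the required tail bound, possibly with a smaller exponent.

Every derivative of $p$, divided by $p$, is the conditional mean of a polynomial in $\mathbf N$ given $Z=z$. Moreover,
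$$\mathbb E\big[e^{|\mathbf N|^2/(2-2\rho)}\,\big|\,Z=z\big]=\frac1{2\pi(1-\rho)\,p(z)}.$$
By Jensen's inequality, the conditional moments of $\mathbf N$ are therefore polynomially bounded. Hence $\ell$ is tame.

Differentiation gives
$$\partial_1\ell=\frac{\mathbb E[W|z]-x_1}{1-\rho},\qquad\partial_1\partial_2\ell=\frac{\operatorname{Var}(W|z)}{(1-\rho)^2}.$$
Since $J_1(x)=\operatorname{Var}(\partial_1\ell|X_1=x)$, the first identity gives the formula for $J_1$. If $\sigma_\theta^2<\rho$, then $\operatorname{Var}(W|z)$ is at least the positive constant $\operatorname{Var}(W|Z,\theta)$. Nondegeneracy follows from Appendix A. ∎
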